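# The Mixing Capacity of a Network: Limits of Data-heterogeneity-aware Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-aware mixing speeds up decentralized learning by adapting the weights of a given network to the data of its nodes. However, it is not known how much heterogeneity such weights can remove. We study this question for randomly assigned data whose heterogeneity has rank $r$, such as Dirichlet label skew with $r+1$ classes. We introduce the *mixing capacity* $\Lambda$ of a graph and prove that, up to logarithmic factors, it is a threshold on every connected non-complete graph. For $r$ below $\Lambda$, one doubly stochastic matrix makes the gradient mixing error exactly zero at all parameter values. For $r$ above $\Lambda$, no such matrix exists, and a convex program bounds the error from below. With $n$ nodes and neighborhoods of size $\Delta$, the capacity has order $\Delta$ on expanders, $1+\Delta^2/n$ on rings, and only $\sqrt n$ on the complete bipartite graph.

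## 1 Introduction

In decentralized learning, nodes train a common model by exchanging parameters along the edges of a network. The standard method, D-SGD (Lian et al., 2017), slows down when the nodes hold different data. Dandi, Koloskova, Jaggi and Stich (2022) bound this slowdown by the *relative heterogeneity* $\zeta'$, the disagreement between gradients that survives one averaging step. They propose to minimize it over the weights of the given network.

The benefit depends on how small the minimum is. Dandi et al. give two hand-made arrangements with $\zeta'=0$ and suggest that randomly assigned data might behave similarly. Le Bars et al. (2023) argue instead that fixing the edges severely limits the benefit unless the network is dense.

We determine, up to logarithmic factors, when each view is right. Density turns out to be neither necessary nor sufficient. We make three contributions:

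1. We prove a lower bound on the optimal gradient mixing error on every connected graph. It holds for asymmetric weights chosen with full knowledge of the data.
2. We construct weights with zero error up to the rank at which the lower bound rules them out, within logarithmic factors. In this range, the heterogeneity term disappears from the rate of plain D-SGD.
3. We compute the threshold for standard topologies. On expanders, tori and rings we also find the order of the optimal error above it.

## 2 Related Work

Koloskova et al. (2020) bound the effect of heterogeneity through the spectral gap. Takezawa et al. (2026) refine the noise term of that bound and keep its heterogeneity term. Versini et al. (2026) expand the bias for a given mixing matrix, and Du and Wai (2026) adapt edge weights during training.

Bellet et al. (2021) and Le Bars et al. (2023) choose the *edges* after seeing the label distributions. Here the edges are fixed first. For data-independent weights, the analogous problem is the fastest mixing Markov chain (Boyd et al., 2004), whose optimum Olesker-Taylor and Zanetti (2021) relate to vertex conductance. We know of no corresponding result for data-aware weights.

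The closest classical result is due to Wendel (1962): the convex hull of $\Delta$ symmetric random points in $\mathbb R^r$ starts to contain the origin at $\Delta\approx2r$. This concerns one neighborhood. Double stochasticity couples the neighborhoods, and we show that it can lower the threshold polynomially.

Our proofs borrow several ideas. Linearizing a transport problem into a flow problem is familiar from random matching (Ambrosio et al., 2019). Correcting a residual with fresh randomness is the golfing scheme of Gross (2011). Lemma 1 is an analogue of cut sampling (Karger, 1999). The Hölder step in the lower bound is a form of the level-1 inequality (Talagrand, 1996).

## 3 Setup

We minimize $f=\frac1n\sum_i f_i$ over a connected undirected graph $\mathcal G$ with $n\ge3$ nodes and all self-loops. Let $\mathcal M$ be the set of nonnegative doubly stochastic matrices supported on $\mathcal G$, and let $J=\mathbf 1\mathbf 1^\top/n$. With stochastic gradients $G^{(t)}$, D-SGD iterates
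$$X^{(t+1)}=(X^{(t)}-\eta G^{(t)})W^{(t)},\qquad W^{(t)}\in\mathcal M .$$
Thus $W_{ji}$ is the weight that *receiver* $i$ gives to *sender* $j$. For a fixed $W$, the consensus factor and the relative heterogeneity are
$$p(W)=1-\|W-J\|_2^2,\qquad \zeta'^2=\sup_x\tfrac1n\|\partial f(x)(W-J)\|_F^2,$$
where $\partial f(x)=[\nabla f_1(x),\dots,\nabla f_n(x)]$.

Suppose that the stochastic losses are $L$-smooth, the gradient variance is at most $\sigma^2$, and the initial suboptimality is $F_0$. By Theorem 1 of Dandi et al. (2022), a suitable stepsize gives $\frac1{T+1}\sum_{t\le T}\mathbb E\|\nabla f(\bar x^{(t)})\|^2\le\varepsilon$ for
$$T=O\Big(\frac{\sigma^2}{n\varepsilon^2}+\frac{\zeta'+\sigma\sqrt p}{p\,\varepsilon^{3/2}}+\frac1{p\varepsilon}\Big)LF_0. \tag{1}$$

### 3.1 Assumptions

**Assumption 1 (Random assignment).** There are fixed functions $u_0,\dots,u_r$ such that $f_i=u_0+\sum_{a=1}^r z_{i,a}u_a$. The vectors $z_i\in\mathbb R^r$ are i.i.d. with mean zero and identity covariance.

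Write $\|\xi\|_{L^q}=(\mathbb E\|\xi\|^q)^{1/q}$.

**Assumption 2 (Moments).** For an integer $q\ge20\log n$, some $\kappa\ge1$ and all $v\in\mathbb R^r$,
$$\|\langle z_1,v\rangle\|_{L^{2q}}\le\kappa\|v\|,\qquad \big\|\|z_1\|^2-r\big\|_{L^q}\le\kappa^2\sqrt r .$$

Throughout, $\lambda:=10^8\kappa^4q^3$. We have not optimized this factor.

**Remark 1.** Take $q=\lceil20\log n\rceil$. Gaussian coefficients have $\kappa=O(\sqrt q)$, so $\lambda=O(\log^5n)$. Label skew with $K$ classes and Dirichlet($\alpha$) proportions satisfies both assumptions with $r=K-1$ and $\lambda=O_\alpha(\log^9n)$ (Appendix C).

### 3.2 Gradient Mixing and Capacity

Let $Z=[z_1,\dots,z_n]$ and $U(x)=[\nabla u_1(x),\dots,\nabla u_r(x)]$. Then $\partial f(x)(W-J)=U(x)Z(W-J)$. We therefore study the normalized optimal gradient mixing error
$$\mathrm{GME}^\star:=\min_{W\in\mathcal M}\frac1{nr}\|Z(W-J)\|_F^2 .$$
If $\mathrm{GME}^\star=0$, then a single matrix has $\zeta'=0$. Conversely, if $U(x)^\top U(x)\succeq\nu I$ at some $x$, then every matrix has $\zeta'^2\ge\nu r\,\mathrm{GME}^\star$.

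Fix $P\in\mathcal M$ and a Euclidean space $\mathcal H$. A *flow* $y$ assigns a vector $y_{ji}\in\mathcal H$ to each pair with $P_{ji}>0$, subject to $\sum_iP_{ji}y_{ji}=0$ for every sender $j$. Put $\|y\|_\infty=\max\|y_{ji}\|$. Let $\operatorname{div}y$ be the matrix whose $i$th column is $\sum_jP_{ji}y_{ji}$. Its columns sum to zero.

**Definition 1 (Mixing capacity).** Let
$$\Phi(\delta)=\min\tfrac1n\|P-J-\operatorname{div}h\|_F^2,$$
where the minimum is over $P\in\mathcal M$ and $\mathbb R^n$-valued flows $h$ for $P$ with $\|h\|_\infty\le\delta$. Let $\delta_{\mathcal G}$ be the least $\delta$ with $\Phi(\delta)=0$. The *mixing capacity* is
$$\Lambda=\min\{n,\max\{1,\delta_{\mathcal G}^{-2}\}\}.$$

In the variables $P_{ji}$ and $P_{ji}h_{ji}$, the problem defining $\Phi$ is a compact convex program of polynomial size. It involves no data. Appendix B shows that $\delta_{\mathcal G}$ is finite.

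## 4 Threshold Result

We now state the main results. All proofs are in the appendix.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\mathcal G$ be connected and not complete.

* **Below capacity:** If $r\le\Lambda/\lambda$, then $\mathrm{GME}^\star=0$ with probability at least $1-1/n$.
* **Above capacity:** If $r\ge\lambda\Lambda$, then $\mathrm{GME}^\star\ge1/(500n^3)$ with probability at least $1-1/n$.

The next bound is usually much stronger above capacity.

**Theorem 2.** Let Assumptions 1 and 2 hold with $r\ge\lambda$. With probability at least $1-1/n$,
$$\sqrt{\mathrm{GME}^\star}\ \ge\ \tfrac12\sqrt{\Phi\big(\tfrac12\sqrt{\lambda/r}\big)}-n^{-4}.$$

### 4.1 Discussion

Let $\Delta$ be the largest neighborhood size, counting the node itself. An *expander* is a regular graph whose uniform weights have $p=\Omega(1)$. A *torus* is $\mathbb Z_N^D$, for fixed $D$, with edges between nodes at $\ell_\infty$-distance at most an integer $\rho\in[1,N/8]$. A *ring* is the case $D=1$.

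**Proposition 1.** Every graph has $\Lambda\le2\Delta$. Moreover:

| Graph | Capacity $\Lambda$ |
|---|---|
| Expander, or torus with $D\ge3$ | $\Theta(\Delta)$ |
| Torus with $D=2$ | $\Omega(\Delta/\log n)$ |
| Ring | $\Theta(1+\Delta^2/n)$ |
| Complete bipartite graph $K_{n/2,n/2}$ | $\Theta(\sqrt n)$ |
| Two equal cliques joined by one edge, $n\ge6$ | $1$ |

Degree and consensus factor do not determine the capacity. A dense expander and $K_{n/2,n/2}$ both have linear degree and admit a constant consensus factor, yet their capacities have orders $n$ and $\sqrt n$.

**Corollary 1.** Under Assumptions 1 and 2, each statement below holds with probability at least $1-2/n$. Here $C$ is a universal constant.

1. On a regular graph with $\Delta\le n/2$, if $r\ge2\lambda\Delta$, then $\frac1{36\Delta}\le\mathrm{GME}^\star\le\frac2\Delta$. Uniform weights achieve the upper bound.
2. On a ring, if $C\lambda(1+\Delta^2/n)\le r\le\Delta/(C\lambda)$, then $\frac r{C\lambda\Delta^2}\le\mathrm{GME}^\star\le\frac{C\lambda r}{\Delta^2}$.

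On expanders and tori with $D\ge2$, the transition therefore takes place in a logarithmic window around $r=\Delta$. Below it, optimizing the weights removes all of the error. Above it, the gain is at most a constant factor (for $\Delta\le n/2$). Rings have three regimes, with errors $0$, $\tilde\Theta(r/\Delta^2)$ and $\Theta(1/\Delta)$.

### 4.2 Consequences for D-SGD

**Corollary 2.** Consider Dirichlet($\alpha$) label skew with $K$ classes on an expander or a torus with $D\ge2$. Let $p$ be the consensus factor of the uniform weights. Suppose that $\Delta\ge CK\log^{10}n$, where $C$ depends only on $\alpha$ and on the expansion or $D$. Then with probability at least $1-1/n$, some fixed $W\in\mathcal M$ has $\zeta'=0$ and $p(W)\ge p/2$.

With these weights, (1) equals its value for identically distributed data, however different the classes are. Above capacity, changing the weights over time cannot restore linear convergence of the local models at a constant stepsize.

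**Proposition 2.** Let $f_i(x)=\frac12\|x\|^2-\langle z_i,x\rangle$, with exact gradients. Put $\mathrm{err}_t^2=\frac1n\sum_i\|x_i^{(t)}-x^\star\|^2$ and $R_0=\|\bar x^{(0)}-x^\star\|$. If $\mathrm{GME}^\star=0$, one step can achieve $\mathrm{err}_1=0$. In general, every constant stepsize and every sequence $W^{(t)}\in\mathcal M$ satisfy
$$\max\{\mathrm{err}_T,\mathrm{err}_{T+1}\}\ge\min\Big\{\frac{R_0}2,\ \frac{\sqrt{r\,\mathrm{GME}^\star}}{4T}\Big\}\qquad(T\ge1).$$

Dandi et al. compute their weights from sketched gradients, and show that logarithmic sketch dimension gives an additive guarantee. Reaching capacity can require much more.

**Proposition 3.** Let $Z$ be Gaussian, and let $A\in\mathbb R^{k\times r}$ be independent of $Z$. Every $W\in\mathcal M$ computed from $(A,AZ)$ has
$$\mathbb E\tfrac1{nr}\|Z(W-J)\|_F^2\ge(1-k/r)\,\Phi(0).$$

Here $\Phi(0)$ is the expected error of the best data-independent weights. At $r=\lfloor\Lambda/\lambda\rfloor$ the optimum is zero with high probability, but even halving $\Phi(0)$ needs $k\ge r/2$.

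## 5 Constructing the Weights

### 5.1 Motivation

Suppose that $\operatorname{div}h=P-J$, and try $W_{ji}=P_{ji}(1-\langle z_j,Zh_{ji}\rangle)$. If $z_jz_j^\top$ could be replaced by its mean $I$, we would get $ZW=ZP-Z\operatorname{div}h=ZJ$. The relative change of a weight is about $\sqrt r\|h\|_\infty$, so nonnegativity suggests the threshold $\delta_{\mathcal G}^{-2}$. This heuristic leaves an error and breaks the column sums. We repair both by iteration.

### 5.2 Proposed Construction

In this section we fix $P\in\mathcal M$, $h$ and $\delta$ with
$$\operatorname{div}h=P-J,\qquad \delta\ge\max\{\|h\|_\infty,n^{-1/2}\},\qquad \lambda r\delta^2\le1. \tag{2}$$

**Proposition 4.** Under Assumptions 1 and 2 and condition (2), with probability at least $1-n^6e^{-q}$ there is $W\in\mathcal M$ with $ZW=ZJ$ and $\frac12P\le W\le\frac32P$ entrywise. It satisfies $p(W)\ge p(P)/2$.

Such a matrix can be found by linear programming. The following procedure serves to prove that it exists.

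Let $\tilde z_j=(1,z_j)\in\mathbb R^{r+1}$ be the columns of $\tilde Z$. For a scalar flow $s$, put $\mathcal Ls=\tilde Z(P\circ s)$, where $\circ$ is the entrywise product. It suffices to solve
$$\mathcal Ls=-\tilde Z(P-J),\qquad\|s\|_\infty\le\tfrac12, \tag{3}$$
and take $W=P+P\circ s$. The rows of $W$ sum to one because $s$ is a flow. The first coordinate of (3) says that its columns sum to one.

> **Algorithm 1.** *Input:* a target $Y\in\mathbb R^{(r+1)\times n}$ with $Y\mathbf 1=0$, and disjoint groups of senders $A_1,\dots,A_q$.
>
> Start with $s=0$. For $l=1,\dots,q$:
> 1. Find a flow $y$ supported on the senders in $A_l$, with $\operatorname{div}y=Y-\mathcal Ls$ and least $\|y\|_\infty$.
> 2. Add $\langle\tilde z_j,y_{ji}\rangle$ to each $s_{ji}$.

### 5.3 Justifying the Steps

Two deterministic facts make each round halve the residual. Both assume (2) and hold for flows in any Euclidean space. The first supplies every round with unused senders.

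**Lemma 1 (Splitting).** The senders can be partitioned into $2q$ groups with the following property. For every group $A$ and flow $y$, some flow $y'$ supported on $A$ has $\operatorname{div}y'=\operatorname{div}y$ and $\|y'\|_\infty\le16q\|y\|_\infty$.

The second spreads the errors of different senders so that they can cancel.

**Lemma 2 (Spreading).** Let $y^k$ be the restriction of a flow $y$ to sender $k$. There are flows $w^1,\dots,w^n$ with $\operatorname{div}w^k=\operatorname{div}y^k$ and
$$\Big(\sum_k\|w^k_{ji}\|^2\Big)^{1/2}\le6\delta\|y\|_\infty\qquad\text{for all }(j,i).$$

## 6 Conclusion and Future Work

For randomly assigned data, one graph parameter determines the rank of heterogeneity that reweighting can eliminate. The results are asymptotic: $\lambda$ is too large to give predictions for networks with a few dozen nodes. Narrowing the logarithmic window is open. It is also open whether Theorem 2 gives the right order above capacity on every graph, as it does in Corollary 1.

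## A Proofs of Main Results

### A.1 Preliminaries

We use three standard facts.

**(F1)** Independent centered Euclidean random vectors satisfy $\|\sum_j\xi_j\|_{L^q}\le2\sqrt q\,(\sum_j\|\xi_j\|_{L^q}^2)^{1/2}$. This follows from symmetrization and the Kahane–Khintchine and Minkowski inequalities.

**(F2)** By Markov's inequality, $\|\xi\|\le e\|\xi\|_{L^q}$ except with probability $e^{-q}$.

**(F3)** Let $\epsilon_j$ be independent signs, let $\varphi_j$ be 1-Lipschitz with $\varphi_j(0)=0$, and let $\mathcal T\subset\mathbb R^n$ be bounded. Then (Ledoux and Talagrand, 1991, Theorem 4.12)
$$\Big\|\sup_{v\in\mathcal T}\Big|\sum_j\epsilon_j\varphi_j(v_j)\Big|\Big\|_{L^q}\le2\Big\|\sup_{v\in\mathcal T}|\langle\epsilon,v\rangle|\Big\|_{L^q}.$$

When we choose from a compact convex set of solutions, we take the one of least Euclidean norm, so all choices are measurable.

**Lemma 3 (Moments).** For every unit vector $v\in\mathbb R^n$ and every $w\in\mathbb R^{r+1}$,
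$$\|\langle z_j,Zv\rangle-rv_j\|_{L^q}\le3\kappa^2\sqrt{qr}, \tag{4}$$
$$\big\|\|Zv\|^2-r\big\|_{L^q}\le17\kappa^2q\sqrt r, \tag{5}$$
$$\|\langle\tilde z_j,w\rangle\|_{L^{2q}}\le\sqrt2\kappa\|w\|,\qquad\|(I-\tilde z_j\tilde z_j^\top)w\|_{L^q}\le3\kappa^2\sqrt r\|w\|. \tag{6}$$

*Proof.* Minkowski's inequality gives $\|z_j\|_{L^{2q}}\le\kappa\sqrt r$. By (F1), each partial sum $\sum_{k\in S}v_kz_k$ has $L^q$ norm at most $2\kappa\sqrt{qr}$. Its inner product with a fixed unit vector has $L^q$ norm at most $2\kappa\sqrt q$.

For (4), separate the term $v_j(\|z_j\|^2-r)$. Bound the rest by conditioning on $(z_k)_{k\ne j}$.

For (5), the diagonal terms contribute at most $\kappa^2\sqrt r$. The off-diagonal terms sum to $4\,\mathbb E_S\langle\sum_{j\in S}v_jz_j,\sum_{k\notin S}v_kz_k\rangle$, where $S$ is a uniformly random subset. Conditioning on one of the two sums bounds this by $16\kappa^2q\sqrt r$.

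The first bound in (6) is the triangle inequality. The second follows from it, Hölder's inequality and $\|\tilde z_j\|_{L^{2q}}\le\kappa\sqrt{2r}$. ∎

For $\phi=(\phi_1,\dots,\phi_n)\in\mathcal H^n$ and a set $A$ of senders, define
$$\mathrm{TV}_A(\phi)=\sum_{j\in A}\min_{c\in\mathcal H}\sum_iP_{ji}\|\phi_i-c\|.$$
We omit $A$ when it contains all senders, and write $\operatorname{cut}(S)=\mathrm{TV}(\mathbf 1_S)$. Note that
$$\mathrm{TV}_A(\mathbf 1_S)=\sum_{j\in A}\min\{(P\mathbf 1_S)_j,\,1-(P\mathbf 1_S)_j\}. \tag{7}$$

**Lemma 4 (Duality).** A matrix $Y$ is the divergence of a flow supported on $A$ with $\|y\|_\infty\le a$ if and only if $\langle Y,\phi\rangle\le a\,\mathrm{TV}_A(\phi)$ for all $\phi$.

*Proof.* These divergences form a compact convex set. Its support function is the maximum of $\sum_{j\in A}\sum_iP_{ji}\langle y_{ji},\phi_i\rangle$, which separates over $j$. Introducing a multiplier $c$ for the constraint $\sum_iP_{ji}y_{ji}=0$ gives $a\,\mathrm{TV}_A(\phi)$. ∎

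**Lemma 5 (Rerouting).** Let $\|h\|_\infty\le\delta$ and $R=P-J-\operatorname{div}h$. If $Y\mathbf 1=0$, there is a flow $y$ with
$$Y-\operatorname{div}y=YP^\top R,\qquad\|y\|_\infty\le2\max_i\|Ye_i\|+\delta\|Y\|_F .$$

*Proof.* Take $y_{ji}=Y(e_i-P^\top e_j+P^\top h_{ji})$. This is a flow, and the norm bound holds because $\|P\|_2\le1$. Its divergence is $Y-YP^\top P+YP^\top(P-J-R)$, and $YP^\top J=0$. ∎

### A.2 Proofs of Lemmas 1 and 2

We first show that, under (2),
$$\sum_i\|\phi_i\|\le5\delta\sqrt n\ \mathrm{TV}(\phi)\qquad\text{whenever }\sum_i\phi_i=0. \tag{8}$$
Let $V$ have columns $\phi_i/\|\phi_i\|$, with $0/0=0$, and put $Y=V(I-J)$. Lemma 5 with $R=0$ gives a flow with divergence $Y$ and norm at most $4+\delta\sqrt n\le5\delta\sqrt n$. Since $\langle Y,\phi\rangle=\sum_i\|\phi_i\|$, Lemma 4 gives (8).

*Proof of Lemma 1.* We treat sets first, then real functions, then vector-valued functions.

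Let $1\le|S|\le n/2$. Applying (8) to $\mathbf 1_S-\frac{|S|}n\mathbf 1$ gives $|S|\le5\delta\sqrt n\operatorname{cut}(S)$. In particular, $\operatorname{cut}(S)\in[1/n,n]$.

Let $\epsilon$ be a vector of independent signs. Use $P=J+\operatorname{div}h$, and apply Lemma 4 to the scalar flow $\langle\epsilon,h_{ji}\rangle$. This gives
$$|\langle\epsilon,P\mathbf 1_S\rangle|\le\operatorname{cut}(S)\Big(\frac{5\delta|\langle\epsilon,\mathbf 1\rangle|}{\sqrt n}+\max_{j,i}|\langle\epsilon,h_{ji}\rangle|\Big).$$
The bracket does not depend on $S$. By (F1), its $L^q$ norm is at most $(10+2n^{2/q})\delta\sqrt q\le13\delta\sqrt q$.

Assign each sender independently to a uniformly random group. For a group $A$ and $b>0$, symmetrization, (7) and (F3) give
$$\Big\|\sup_{S:\operatorname{cut}(S)\le b}\Big|\mathrm{TV}_A(\mathbf 1_S)-\frac{\operatorname{cut}(S)}{2q}\Big|\Big\|_{L^q}\le52\,b\,\delta\sqrt q .$$
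Apply (F2) to all groups and all powers of two $b\in[1/n,2n]$. With positive probability, every deviation is at most $284\,\delta\sqrt q\operatorname{cut}(S)$. Since $\delta q^{3/2}\le10^{-4}$, some partition satisfies
$$\mathrm{TV}_A(\mathbf 1_S)\ge\operatorname{cut}(S)/(4q)$$
for all groups $A$ and all these $S$. By taking complements, this holds for every $S$.

For real-valued $\phi$, the minimizing $c$ is a median, so $\mathrm{TV}_A(\phi)=\int\mathrm{TV}_A(\mathbf 1_{\{\phi>\tau\}})\,d\tau$. Hence $\mathrm{TV}_A(\phi)\ge\mathrm{TV}(\phi)/(4q)$.

For vector-valued $\phi$, let $\mathcal D_A(\phi)=\sum_{j\in A}\sum_{i,i'}P_{ji}P_{ji'}\|\phi_i-\phi_{i'}\|$. Then $\mathrm{TV}_A\le\mathcal D_A\le2\mathrm{TV}_A$, so $\mathcal D_A\ge\mathcal D/(8q)$ for real-valued functions. Averaging over Gaussian projections extends this inequality to vector-valued functions. Thus $\mathrm{TV}_A\ge\mathrm{TV}/(16q)$, and Lemma 4 finishes the proof. ∎

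*Proof of Lemma 2.* Assume $\|y\|_\infty=1$. We need an $\mathcal H^n$-valued flow of norm at most $6\delta$ whose divergence $Y$ has columns $(P_{ki}y_{ki})_{k\le n}$. We apply Lemma 4 with test vectors $\phi_i=(\phi_i^k)_{k\le n}$. Since $Y\mathbf 1=0$, we may assume $\sum_i\phi_i=0$.

Let $\psi$ be the $n\times n$ matrix with $\psi_{ki}=\|\phi_i^k\|$. Its columns are the images of the $\phi_i$ under one 1-Lipschitz map, so $\mathrm{TV}(\psi)\le\mathrm{TV}(\phi)$. By Lemma 4, Cauchy–Schwarz and (8),
$$\langle Y,\phi\rangle\le\langle P,\psi\rangle=\langle\operatorname{div}h,\psi\rangle+\langle J,\psi\rangle\le\delta\,\mathrm{TV}(\psi)+\frac1{\sqrt n}\sum_i\|\phi_i\|\le6\delta\,\mathrm{TV}(\phi).\quad∎$$

### A.3 Proof of Proposition 4

By (2), we have $n\ge\lambda r$ and $\kappa^2q^{3/2}\delta\sqrt r\le10^{-4}$. On the space $\mathcal Y=\{Y\in\mathbb R^{(r+1)\times n}:Y\mathbf 1=0\}$, define
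$$\|Y\|_*=\min\{\|y\|_\infty:\operatorname{div}y=Y\}.$$
This is a norm, finite by Lemma 5. Fix the partition of Lemma 1, which does not depend on $Z$.

**One round.** Suppose that the current residual $Y$ depends only on data outside a group $A$, and condition on those data. The flow chosen in Algorithm 1 has $\|y\|_\infty\le16q\|Y\|_*$. With $s_{ji}=\langle\tilde z_j,y_{ji}\rangle$ and the flows $w^k$ of Lemma 2,
$$Y-\mathcal Ls=\sum_{k\in A}(I-\tilde z_k\tilde z_k^\top)\operatorname{div}y^k=\operatorname{div}\sum_{k\in A}(I-\tilde z_k\tilde z_k^\top)w^k .$$
The summands are independent and centered. By (F1) and (6), each entry of the last flow has $L^q$ norm at most
$$2\sqrt q\cdot3\kappa^2\sqrt r\cdot6\delta\cdot16q\,\|Y\|_*\le0.06\,\|Y\|_* .$$
By (F2) and (6), except with probability $2n^2e^{-q}$,
$$\|Y-\mathcal Ls\|_*\le\tfrac12\|Y\|_*,\qquad\|s\|_\infty\le64\kappa q\|Y\|_* .$$

**All rounds.** Suppose that the target $Y$ depends only on data outside the $q$ groups used. Each residual then depends only on data outside the next group. Except with probability $2qn^2e^{-q}$, Algorithm 1 therefore returns $s$ with
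$$\|Y-\mathcal Ls\|_*\le2^{-q}\|Y\|_*,\qquad\|s\|_\infty\le128\kappa q\|Y\|_* . \tag{9}$$

**The target.** Divide the groups into two halves of $q$ groups each. The first row of $\tilde Z(P-J)$ is zero, so the right side of (3) is the divergence of the flow $-\sum_kh_{ji}(k)\,(0,z_k)$. Splitting this sum over the two halves writes the right side as $Y'+Y''$. By (F1) and (F2), except with probability $2n^2e^{-q}$,
$$B:=\|Y'\|_*+\|Y''\|_*\le12\kappa\delta\sqrt{qr}.$$
Run Algorithm 1 on each part, using the groups of the *other* half. The sum of the two outputs has norm at most $128\kappa qB$ and leaves a residual of norm at most $2^{-q}B$.

**Exact solution.** By Auerbach's lemma, $\mathcal Y$ has a deterministic basis of unit vectors in which every coordinate of every $Y$ is at most $\|Y\|_*$ in absolute value. It has at most $n^2$ elements. Apply (9) to each of them.

Taking linear combinations gives, simultaneously for all $Y\in\mathcal Y$, a scalar flow of norm at most $128\kappa qn^2\|Y\|_*$. Its residual has norm at most $n^22^{-q}\|Y\|_*\le\frac12\|Y\|_*$. Iterating solves $\mathcal Ls=Y$ exactly, with $\|s\|_\infty\le256\kappa qn^2\|Y\|_*$.

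Apply this to the remaining residual. The total flow solves the equation in (3), and its norm is at most
$$256\kappa qB\le3072\cdot10^{-4}<\tfrac12 .$$
The failure probabilities sum to at most $(2q(n^2+2)+2)n^2e^{-q}\le n^6e^{-q}$.

**Consensus factor.** For a row vector $x$ and any $W\in\mathcal M$,
$$\|x\|^2-\|xW\|^2=\sum_i\min_c\sum_jW_{ji}(x_j-c)^2 .$$
Hence $W\ge P/2$ implies $p(W)\ge p(P)/2$. ∎

### A.4 Proof of Theorem 2

We regress the optimal residual linearly on the data. The regression coefficients give a feasible point for $\Phi$.

Let $\delta=\frac12\sqrt{\lambda/r}$ and $\beta=\frac12\sqrt{\Phi(\delta)}-n^{-4}$. We may assume $\beta>0$. Suppose, for contradiction, that $\mathrm{GME}^\star\le\beta^2$ with probability at least $1/n$. Let $\mathbb E'$ denote expectation conditioned on this event. Conditioning increases $L^q$ norms by a factor of at most $n^{1/q}$. By (5) and $r\ge\lambda$,
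$$\tfrac12I\preceq\Sigma:=\tfrac1r\mathbb E'[Z^\top Z]\preceq\tfrac32I .$$

Let $W^\star$ be optimal. Let $W_0\in\mathcal M$ have weight $1/n$ on each non-loop edge, so its diagonal entries are at least $1/n$. Put
$$W=(1-n^{-4})W^\star+n^{-4}W_0,\qquad P=\mathbb E'W .$$
Then $P\in\mathcal M$, and $P_{ji}\ge n^{-5}$ on all edges and loops. Define $a_{ji}\in\mathbb R^n$ by
$$P_{ji}a_{ji}=\mathbb E'\big[W_{ji}\big(\tfrac1rZ^\top z_j-e_j\big)\big].$$
Let $\gamma=\kappa^2\sqrt{q/r}$. Since $0\le W_{ji}\le1$, Hölder's inequality and (4) give, for every unit vector $v$,
$$P_{ji}|\langle a_{ji},v\rangle|\le P_{ji}^{1-1/q}\,n^{1/q}\,3\gamma .$$
Hence $\|a_{ji}\|\le3n^{6/q}\gamma\le5\gamma$.

Since the rows of $W$ sum to one, $\bar a_j:=\sum_iP_{ji}a_{ji}=\Sigma e_j-e_j$. Therefore $h_{ji}=\Sigma^{-1}(\bar a_j-a_{ji})$ is a flow with $\|h\|_\infty\le20\gamma\le\delta$. It satisfies $e_j+a_{ji}=\Sigma(e_j-h_{ji})$. Multiplying by $P_{ji}$ and summing over $j$ gives
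$$\tfrac1r\mathbb E'[Z^\top Z(W-J)]=\Sigma R,\qquad R:=P-J-\operatorname{div}h .$$
Thus $Z(W-J)-ZR$ is orthogonal to $ZR$ under $\mathbb E'$, and
$$\tfrac r2\|R\|_F^2\le\mathbb E'\|ZR\|_F^2\le\mathbb E'\|Z(W-J)\|_F^2\le nr\big(\beta+\sqrt{3/2}\,n^{-4}\big)^2 .$$
The last step uses $\Sigma\preceq\frac32I$ and $\|W_0-J\|_F^2\le n$. We obtain $\sqrt{\Phi(\delta)}\le\sqrt2\beta+\sqrt3n^{-4}<2\beta+2n^{-4}=\sqrt{\Phi(\delta)}$, a contradiction. ∎

### A.5 Proof of Theorem 1

Put $\delta_1=\Lambda^{-1/2}$. If $r\le\Lambda/\lambda$, then $\Lambda>1$, so $\delta_1\ge\max\{\delta_{\mathcal G},n^{-1/2}\}$. Condition (2) holds with $\delta=\delta_1$, and Proposition 4 gives the first claim. Now let $r\ge\lambda\Lambda$.

**Case $\Lambda<n$.** Here $\delta_1=\min\{1,\delta_{\mathcal G}\}$. Let $(P,h)$ attain $\Phi(\delta)$ for $\delta=\delta_1/2$. Let $R$ be its residual, and put $\tau=\|R\|_F$.

Suppose that $\tau<\delta_1/6$. Apply Lemma 5 successively to $R,\ RP^\top R,\ R(P^\top R)^2,\dots$, whose Frobenius norms are at most $\tau,\tau^2,\tau^3,\dots$. The resulting flows sum to a flow with divergence $R$. Adding it to $h$ shows that
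$$\delta_{\mathcal G}\le\delta+\frac{(2+\delta)\tau}{1-\tau}=\frac{\delta+2\tau}{1-\tau}<\delta_1,$$
which is impossible. Hence $\Phi(\delta_1/2)\ge\delta_1^2/(36n)\ge1/(36n^2)$. Since $\Phi$ is nonincreasing, Theorem 2 gives $\sqrt{\mathrm{GME}^\star}\ge\frac1{12n}-n^{-4}\ge\frac1{22n}$.

**Case $\Lambda=n$.** Take a missing edge $(j,i)$. For every $W\in\mathcal M$, the vector $Z(W-J)e_i$ equals $-z_j/n$ plus a combination of the other $z_k$. The projection of $z_j$ onto their span has $L^q$ norm at most $\kappa\sqrt n$. By Assumption 2 and (F2), with probability at least $1-2e^{-q}$ the squared distance from $z_j$ to that span is at least
$$r-e\kappa^2\sqrt r-e^2\kappa^2n\ge r/2 .$$
Thus $\mathrm{GME}^\star\ge1/(2n^3)$. ∎

### A.6 Proofs of Propositions 2 and 3

*Proposition 2.* The error $D^{(t)}=X^{(t)}-ZJ$ obeys
$$D^{(t+1)}=(1-\eta)D^{(t)}W^{(t)}+\eta Z(W^{(t)}-J).$$
Taking $\eta=1$ proves the first claim. The column mean of $D^{(t)}$ is multiplied by $1-\eta$ at each step, so $\mathrm{err}_T\ge R_0/2$ if $\eta\le1/(2T)$ or $\eta>2$. Otherwise, the recursion gives $\mathrm{err}_T+\mathrm{err}_{T+1}\ge\eta\sqrt{r\,\mathrm{GME}^\star}$ with $\eta>1/(2T)$. ∎

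*Proposition 3.* Given $A$, the projection of $Z$ onto $\ker A$ is independent of $W$. In an orthonormal basis it has at least $r-k$ standard Gaussian rows. Each contributes $\mathbb E\|W-J\|_F^2\ge n\Phi(0)$. ∎

## B Capacities of Standard Topologies

### B.1 Proof of Proposition 1

We use one bound in each direction. Let $P\in\mathcal M$ be symmetric with $p(P)>0$, and put $M=(P-J)(I-P^2+J)^{-1}$. The flow $h_{ji}=M(e_i-Pe_j)$ has divergence $M(I-P^2)=P-J$. Hence
$$\delta_{\mathcal G}\le\|h\|_\infty\le\max\{\|M(e_i-e_{i'})\|: i,i'\text{ have a common neighbor}\}. \tag{10}$$
Taking $P=W_0$ shows that $\delta_{\mathcal G}$ is finite. Conversely, for any $P\in\mathcal M$ and any flow with $\|h\|_\infty\le\delta$ and residual $R$, Lemma 4 gives
$$\|R\mathbf 1_S\|\ge\|(P-J)\mathbf 1_S\|-\delta\operatorname{cut}(S). \tag{11}$$

**Degree bound.** Let $\Delta\le n/2$. A singleton has $\operatorname{cut}(\{i\})\le1$ and $\|(P-J)e_i\|^2\ge\frac1\Delta-\frac1n\ge\frac1{2\Delta}$. Therefore
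$$\Phi(\delta)\ge\big((2\Delta)^{-1/2}-\delta\big)_+^2, \tag{12}$$
and $\Lambda\le2\Delta$. If $\Delta>n/2$, use $\Lambda\le n$.

**Expanders.** Uniform weights have $\|Me_i\|\le\|(P-J)e_i\|/p\le1/(p\sqrt\Delta)$. By (10), $\Lambda\ge p^2\Delta/4$.

**Tori and rings, lower bound on $\Lambda$.** The eigenvalues $\mu_\omega$ of the uniform weights, for $\omega\in\frac{2\pi}N\mathbb Z^D\cap(-\pi,\pi]^D$, are products of normalized Dirichlet kernels. They satisfy $\frac1n\sum\mu_\omega^2=1/\Delta$ and the standard estimate $1-\mu_\omega^2\gtrsim b_\omega:=\min\{1,\rho^2\|\omega\|_\infty^2\}$. For $i,i'$ at distance at most $2\rho$,
$$\|M(e_i-e_{i'})\|^2=\frac1n\sum_{\omega\ne0}\frac{\mu_\omega^2\,(2-2\cos\langle\omega,i-i'\rangle)}{(1-\mu_\omega^2)^2}\lesssim\frac1n\sum_{\omega\ne0}\frac{\mu_\omega^2}{b_\omega}\lesssim\frac1\Delta+\frac{N^2}{n\rho^2}\sum_{k=1}^{\lfloor N/\rho\rfloor}k^{D-3}.$$
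This is $O(n/\Delta^2)$ for $D=1$, $O(\log n/\Delta)$ for $D=2$, and $O(1/\Delta)$ for $D\ge3$. Now apply (10).

**Rings, upper bound on $\Lambda$.** Let $S$ be an arc of length $\ell$, where $\max\{4\rho,128\delta^2\rho^2\}\le\ell\le n/2$. For every $P\in\mathcal M$, we have $\operatorname{cut}(S)\le2\rho$, and at least $\ell/2$ senders have $(P\mathbf 1_S)_j=1$. By (11),
$$\|R\mathbf 1_S\|\ge\sqrt{\ell/8}-2\rho\delta\ge\sqrt{\ell/32}.$$
Cauchy–Schwarz gives $\sum_{i\in S}\|Re_i\|^2\ge1/32$. Averaging over the rotations of $S$ yields
$$\Phi(\delta)\ge1/(32\ell). \tag{13}$$
Taking $\ell=\lfloor n/2\rfloor$ shows that $\delta_{\mathcal G}^2=\Omega(n/\Delta^2)$.

**Complete bipartite graph.** Suppose that $R=0$, and let $a=\max_iP_{ii}$. For singletons, (11) gives $a\le\delta+1/n$. For one side of the graph, it gives $\sqrt n(\frac12-a)\le\delta na$. Together these force $\delta=\Omega(n^{-1/4})$.

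Conversely, put weight $a=\frac12n^{-1/4}$ on the loops and equal weights on the other edges. The nontrivial eigenvalues of $P$ are $a$ and $2a-1$. The latter is simple, with eigenvector entries $\pm n^{-1/2}$. So $\|Me_i\|=O(a+1/(a\sqrt n))=O(n^{-1/4})$, and (10) applies. Loop weight $\frac12$ would instead give $p=\frac34$.

**Two cliques.** If $S$ is one clique, then $\operatorname{cut}(S)\le1$ and $\|(P-J)\mathbf 1_S\|\ge\frac12\sqrt{n-2}$. So $\delta_{\mathcal G}\ge1$. ∎

### B.2 Proofs of Corollaries 1 and 2

By (5) and (F2), if $r\ge\lambda$, each fixed $v$ satisfies
$$\|Zv\|^2\le2r\|v\|^2 \tag{14}$$
except with probability $e^{-q}$. Also, $\|Z(W-J)\|_F\le\|ZW\|_F$ for $W\in\mathcal M$.

*Corollary 1, part 1.* The lower bound follows from Theorem 2 and (12). For the upper bound, apply (14) to the columns of the uniform matrix.

*Corollary 1, part 2.* The lower bound follows from Theorem 2 and (13) with $\ell=\lceil32\lambda\rho^2/r\rceil$.

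For the upper bound, let $\ell=\lfloor c\Delta^2/(\lambda r)\rfloor$ for a small universal $c$. If $C$ is large enough, then $4\rho\le\ell\le n$. Divide the ring into arcs with lengths in $[\ell,2\ell]$. Ordering an arc as $1,3,5,\dots,6,4,2$ shows that it contains a spanning ring of range $\lfloor\rho/2\rfloor$. That ring has capacity $\Omega(\Delta^2/\ell)$, which is at least $\lambda r$ for small $c$.

Apply Proposition 4 in every arc, keeping the original $q$. The resulting block diagonal matrix replaces each $z_i$ by the mean of its arc. By (14), each arc contributes at most $2r$ to $\|ZW\|_F^2$. Hence $\mathrm{GME}^\star\le2/\ell$. A union bound gives the stated probability. ∎

*Corollary 2.* By Appendix B.1, the uniform weights admit a flow with $\operatorname{div}h=P-J$ and $\|h\|_\infty^2=O(\log n/\Delta)$. By Remark 1 and the bound on $\Delta$, condition (2) holds. Apply Proposition 4. ∎

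## C Dirichlet Label Skew

Under label skew, $f_i=\sum_{c=1}^K\pi_{i,c}F_c$, where $F_c$ is the expected loss on class $c$. The $\pi_i$ are independent Dirichlet$(\alpha,\dots,\alpha)$ vectors. Let the columns of $Q$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^K$. Then $z=\sqrt{K(K\alpha+1)}\,Q^\top\pi$ is centered with identity covariance, so Assumption 1 holds with $r=K-1$.

Write $g=\Gamma\pi$, where the $g_c$ are independent Gamma($\alpha$) variables and $\Gamma=\sum_cg_c$ is independent of $\pi$. We have $\|g_c\|_{L^{2q}}=O_\alpha(q)$ and $\mathbb E\Gamma=K\alpha$. For a unit vector $v\perp\mathbf 1$, independence and (F1) give
$$K\alpha\,\|\langle v,\pi\rangle\|_{L^{2q}}\le\|\langle v,g-\alpha\mathbf 1\rangle\|_{L^{2q}}=O_\alpha(q^{3/2}).$$
This is the first part of Assumption 2, with $\kappa=O_\alpha(q^{3/2})$.

For the second part, the variable
$$\Gamma^2(\|z\|^2-r)=K(K\alpha+1)\|g\|^2-K(\alpha+1)\Gamma^2$$
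has mean zero. By (F1), the centered versions of $\|g\|^2$ and $\Gamma^2$ have $L^q$ norms $O_\alpha(q^3K^{1/2})$ and $O_\alpha(q^3K^{3/2})$. Using independence and $\|\Gamma^2\|_{L^q}\ge(K\alpha)^2$, we get $\|\|z\|^2-r\|_{L^q}=O_\alpha(q^3\sqrt r)$. So $\kappa=O_\alpha(q^{3/2})$ suffices for both parts, and $\lambda=O_\alpha(q^9)$. ∎
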